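\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,hmargin=1.25in,vmargin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}{Assumption}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{A Short Proof of Generalization Bounds for\\ Doubly Stochastic Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A doubly stochastic learning algorithm updates a kernel predictor using one fresh sample and one fresh random feature at each step. For the square loss, Lin and Rosasco bounded the generalization error of its last iterate in three settings: a constant step-size, a decaying step-size, and a decaying step-size with a penalty term. We give a short, self-contained proof of all three theorems. It rests on one scalar inequality for the variance of a single coefficient of the iterate, which holds for every non-increasing step-size sequence and is immediate for a constant one. No operator products, trace-norm estimates or convolution sums are needed. The proof also removes the logarithmic factors from the bounds, except for the unregularized algorithm with step-size of order $t^{-1/2}$.
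\end{abstract}

\section{Introduction}
Nonparametric regression asks for a function that predicts a real output from an input in $\mR^d$, on the basis of $T$ independent examples from an unknown distribution. Online kernel methods build such a function by stochastic gradient steps in a reproducing kernel Hilbert space (RKHS), see e.g.\ \cite{YP,GS}. They have to store every input they have seen. Dai et al.\ \cite{Dai} avoided this by replacing the kernel in each step with an unbiased estimate made from a random feature \cite{RR}. The resulting method is called doubly stochastic. Its iterates can leave the RKHS, so arguments based on the RKHS norm do not apply to them directly.

Lin and Rosasco \cite{LR} proved generalization error bounds for this method with the square loss, under the usual regularity and capacity conditions. Their proof runs through five lemmas and five propositions. It expands the error as a sum over all past iterations, bounds the trace of an operator product for each summand, and then estimates the resulting singular convolution sum.

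In this paper, we prove the same theorems by following one coefficient of the iterate at a time, in the eigenbasis of the kernel's integral operator. With a constant step-size $\eta$, the variance $w_t$ of a coefficient with eigenvalue $\sigma$ satisfies
\[
w_1=0,\qquad w_{t+1}\le(1-\eta\sigma)\,w_t+\eta\sigma\cdot B\eta,
\]
where $B$ is a multiple of the largest expected risk along the run. Thus $w_t$ never exceeds $B\eta$, and it grows by at most $B\eta^2\sigma$ per step. The smaller of these two bounds, summed over the eigenvalues, is at most $2B\eta$ times the effective dimension. This controls the sample error, and in turn $B$ itself. A short induction extends the observation to all non-increasing step-sizes.

Section \ref{sec:setting} describes the setting and the algorithm. Section \ref{sec:results} states the results and relates the proof to earlier work. The proof occupies Sections \ref{sec:error} to \ref{sec:total} and uses no result of \cite{LR}.

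\section{Learning Setting and the Doubly Stochastic Algorithm}\label{sec:setting}
The setting is that of \cite{LR}. Let $X\subset\mR^d$ be compact, and let $\rho$ be a Borel probability measure on $X\times\mR$ with marginal $\rho_X$ and $\int y^2d\rho<\infty$. Write $\la\cdot,\cdot\ra_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $\mcL^2_\rho=L^2(X,\rho_X)$. The expected risk and the regression function are
\[
\mcE(f)=\int(f(x)-y)^2\,d\rho,\qquad f_\rho(x)=\int y\,d\rho(y|x).
\]
Expanding the square gives
\begin{equation}\label{excess}
\mcE(f)=\mcE(f_\rho)+\|f-f_\rho\|_\rho^2,\qquad\text{and in particular}\qquad \mcE(0)=\mcE(f_\rho)+\|f_\rho\|_\rho^2 .
\end{equation}

Let $K$ be a continuous kernel on $X\times X$ of the form
\begin{equation}\label{kernel}
K(x,x')=\int\phi_v(x)\phi_v(x')\,d\mu(v),
\end{equation}
where $\mu$ is a probability measure and $(v,x)\mapsto\phi_v(x)$ is square-integrable for $\mu\otimes\rho_X$. Draw samples $(x_t,y_t)\sim\rho$ and feature parameters $v_t\sim\mu$, all independently. Given $\lambda\ge0$ and step-sizes $\eta_t>0$, the \emph{doubly stochastic learning algorithm} starts from $f_1=0$ and sets
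\begin{equation}\label{Alg}
f_{t+1}=(1-\eta_t\lambda)f_t-\eta_t(f_t(x_t)-y_t)\,\phi_{v_t}(x_t)\,\phi_{v_t},\qquad t=1,\dots,T.
\end{equation}

\paragraph{Notation}
We put $[T]=\{1,\dots,T\}$, $(u)_+=\max(u,0)$, and
\[
S_t=\sum_{k=1}^t\eta_k,\qquad Q_t=\sum_{k=1}^t\eta_k^2,\qquad S_0=Q_0=0 .
\]
The symbols $\mE_t$ and $\Var_t$ denote mean and variance conditional on the draws made before step $t$. Constants in $O(\cdot)$ depend only on $\mcE(0)$ and on the parameters $\kappa,R,\zeta,c_\gamma,\eta_1,\theta,\epsilon,c$ introduced below.

\section{Generalization Bounds for the Doubly Stochastic Algorithm}\label{sec:results}
We list the three assumptions of \cite{LR}, then state the bounds and compare them with the original ones. Statements of \cite{LR} are numbered as in its arXiv version.

\subsection{Assumptions}
The first assumption bounds the kernel and the features.
\begin{as}\label{as:bounded}
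For some $\kappa\ge1$, almost surely $K(x,x)\le\kappa^2$ and $\phi_v(x)\phi_v(x')\le\kappa^2$.
\end{as}
As in \cite{LR}, we use it in the form $\phi_v(x)^2\le\kappa^2$ almost surely.\footnote{This follows even if the product bound is assumed only for almost every $(v,x,x')$. For almost every $v$, the sets $\{\phi_v>\kappa\}$ and $\{\phi_v<-\kappa\}$ must be $\rho_X$-null, since the bound fails when $x$ and $x'$ lie in the same one of them.}
The integral operator $L_Kf=\int K(\cdot,x)f(x)\,d\rho_X(x)$ on $\mcL^2_\rho$ is compact and positive semidefinite, with norm at most $\kappa^2$. We fix an orthonormal basis $\{\psi_i\}$ of $\mcL_\rho^2$ with $L_K\psi_i=\sigma_i\psi_i$ and $0\le\sigma_i\le\kappa^2$.

The other two assumptions are the regularity and capacity conditions.
\begin{as}\label{as:source}
For some $\zeta,R>0$, we have $f_\rho=L_K^\zeta g$ with $\|g\|_\rho\le R$.
\end{as}
\begin{as}\label{as:capacity}
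For some $\gamma\in[0,1]$ and $c_\gamma>0$, the effective dimension satisfies
\[
\tr\big(L_K(L_K+\tau I)^{-1}\big)=\sum_i\frac{\sigma_i}{\sigma_i+\tau}\le c_\gamma\tau^{-\gamma}\qquad\text{for all }\tau>0 .
\]
\end{as}
Assumptions \ref{as:bounded}--\ref{as:capacity} are in force from now on, and $\{f_t\}$ is always generated by \eqref{Alg}.

\subsection{Main Results}
We begin with a constant step-size and no penalty.

\begin{thm}\label{thm:fixed}
Let $\lambda=0$ and $\eta_t=\eta>0$ for all $t\in[T]$, where
\begin{equation}\label{etaT}
\eta^{\gamma+1}T^\gamma\le\frac{3}{8\kappa^2(c_\gamma+\kappa^2)} .
\end{equation}
Then
\begin{equation}\label{boundfixed}
\mE\|f_{T+1}-f_\rho\|_\rho^2\le R^2(\zeta/e)^{2\zeta}(\eta T)^{-2\zeta}+8\kappa^2c_\gamma\,\mcE(0)\,\eta^{\gamma+1}T^\gamma .
\end{equation}
\end{thm}
This contains \cite[Theorem 3.1]{LR}. The hypothesis there is $\eta^{\gamma+1}T^\gamma\ln(2T)\le1/(4\kappa^2(c_\gamma+\kappa^2))$, which implies \eqref{etaT} because $\ln2>2/3$. The conclusion there has an extra factor $\ln T$ in the second term. (For $T=1$ that term is absorbed by the first, since $\eta\le1$.)

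The next two theorems concern decaying step-sizes. Their hypotheses are exactly those of \cite[Theorems 3.5 and 3.7]{LR}.

\begin{thm}\label{thm:decay}
Let $\lambda=0$, $\gamma\ne1$ and $\eta_t=\eta_1t^{-\theta}$ with $\frac{\gamma}{\gamma+1}<\theta<1$. Put $\alpha=\theta(\gamma+1)-\gamma-(2\theta-1)_+$ and suppose that
\begin{equation}\label{eta1}
0<\eta_1\le\frac1{4\kappa^2(2^{2\theta}c_\gamma+\kappa^2)c_{\theta,\gamma}},\qquad\text{where}\quad c_{\theta,\gamma}=\max_{t\in[T]}t^{-\alpha}\ln(2t).
\end{equation}
Then for all $t\in[T]$,
\[
\mE\|f_{t+1}-f_\rho\|_\rho^2\le O\big(t^{2\zeta(\theta-1)}+t^{-\alpha}\ln(2t)\big),
\]
and the logarithm can be dropped if $\theta\ne1/2$.
\end{thm}

\begin{thm}\label{thm:reg}
Let $\gamma$, $\theta$ and $\{\eta_t\}$ be as in Theorem \ref{thm:decay}. Let $\zeta\le1$ and $\lambda=T^{\theta-1+\epsilon}$ with $0<\epsilon\le1-\theta$. Then
\[
\mE\|f_{T+1}-f_\rho\|_\rho^2\le O\big(T^{2\zeta(\theta-1+\epsilon)}+T^{\gamma-\theta(\gamma+1)-\gamma\epsilon}\big).
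\]
\end{thm}
In \cite{LR} the last term is $T^{\gamma-\theta(\gamma+1)}\ln T$. Choosing the parameters to balance the two terms of each bound gives the following rates.

\begin{corollary}\label{cor:rates}
Put $\theta_*=\frac{2\zeta+\gamma}{2\zeta+\gamma+1}$ and $p=\frac{2\zeta}{2\zeta+\gamma+1}$. In b) and c), let $\gamma\ne1$ and $\eta_t=\eta_1t^{-\theta}$ with
\begin{equation}\label{eta1alt}
0<\eta_1\le\frac{\theta(\gamma+1)-\gamma}{3\kappa^2(2c_\gamma+\kappa^2)} .
\end{equation}
Then $\mE\|f_{T+1}-f_\rho\|_\rho^2$ is bounded as follows.
\begin{itemize}
\item[a)] If $\lambda=0$ and $\eta_t=cT^{-\theta_*}$ with $0<c\le3/(8\kappa^2(c_\gamma+\kappa^2))$, it is $O(T^{-p})$.
\item[b)] If $\lambda=0$ and $\theta=\min(\theta_*,1/2)$, it is $O(T^{-p})$ for $2\zeta<1-\gamma$, and $O(T^{(\gamma-1)/2}\ln(2T))$ otherwise.
\item[c)] If $\zeta\le1$, $\theta=\theta_*$ and $\lambda=T^{\theta_*-1+\epsilon/(2\zeta)}$ with $0<\epsilon\le p$, it is $O(T^{-p+\epsilon})$.
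\end{itemize}
\end{corollary}
These ranges include all the parameter choices in the corollaries of \cite{LR}.

\paragraph{Discussions}
Several ingredients of the proof are known. Splitting the error into an initial and a sample error, and bounding the gradient noise by the current risk, are as in \cite{LR} and go back to Ying and Pontil \cite{YP}. The identity $\mE[\phi_v\otimes\phi_v]=L_K$ appears in \cite{Bach,LR}, and our estimate of the initial error is the standard spectral one.

For ordinary stochastic gradient descent, recursions for the second moments of individual eigen-coordinates were used by Varre, Pillaud-Vivien and Flammarion \cite{VPF}, among others. Meterez et al.\ \cite{Met} used them to simplify the analysis of Zou et al.\ \cite{Zou}, which builds on \cite{Jain}. Both \cite{Zou} and \cite{Met} bound the variance by a multiple of $\eta\min(1,\eta t\sigma)$ for a constant step-size, and this is the closest precedent for our inequality \eqref{key}. They obtain it for the process started at the optimum, by first bounding its stationary covariance, and they treat the fluctuations caused by the starting point separately. Here a single quantity, the largest expected risk, accounts for all fluctuations. We are not aware of an earlier statement of \eqref{key} for general non-increasing step-sizes. For online learning without random features, logarithmic factors were removed under a capacity condition by Guo and Shi \cite{GS}.

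The main saving over \cite{LR} comes from the order of summation. There, the eigenvalues are summed first, separately for each past iteration $k$. For $\lambda=0$ this leaves the sum $\sum_{k<t}\eta_k^2(S_t-S_k)^{\gamma-1}$, whose estimate is the most laborious step and the source of the logarithms. We deal with time first, inside a scalar recursion, and sum over the eigenvalues afterwards. That sum then never arises.

\section{Error Decomposition}\label{sec:error}
In Sections \ref{sec:error} to \ref{sec:sample}, the step-sizes are arbitrary subject to
\begin{equation}\label{mono}
\eta_1\ge\dots\ge\eta_T>0,\qquad\eta_1(\lambda+\kappa^2)\le1 .
\end{equation}
By \eqref{Alg} and Assumption \ref{as:bounded}, $\mE\|f_{t+1}\|_\rho^2\le2\mE\|f_t\|_\rho^2+2\mE\,\mcE(f_t)$. Hence all second moments below are finite, and so is
\[
M=\max_{t\in[T]}\mE\,\mcE(f_t).
\]
Let $m_{t,i}$ and $w_{t,i}$ be the mean and variance of the coefficient $\la f_t,\psi_i\ra_\rho$, and let $a_i=\la f_\rho,\psi_i\ra_\rho$. Parseval's identity gives
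\begin{equation}\label{decomp}
\mE\|f_t-f_\rho\|_\rho^2=A_t+W_t,\qquad A_t=\sum_i(a_i-m_{t,i})^2,\qquad W_t=\sum_iw_{t,i}.
\end{equation}
We call $A_t$ the initial error and $W_t$ the sample error. When $i$ is fixed, we drop it from the notation and write $q_t=1-\eta_t(\sigma+\lambda)$, which lies in $[0,1]$.

\begin{pro}\label{pro:rec}
For each fixed $i$, we have $m_1=w_1=0$ and, for $t\in[T]$,
\begin{equation}\label{rec}
m_{t+1}=q_tm_t+\eta_t\sigma a,\qquad w_{t+1}\le q_tw_t+\kappa^2M\eta_t^2\sigma .
\end{equation}
\end{pro}
\begin{proof}
Put $\xi_t=\la f_t,\psi\ra_\rho$. By \eqref{Alg}, $\xi_1=0$ and
\[
\xi_{t+1}=(1-\eta_t\lambda)\xi_t-\eta_tG_t,\qquad G_t=(f_t(x_t)-y_t)\,\phi_{v_t}(x_t)\,\la\phi_{v_t},\psi\ra_\rho .
\]
By \eqref{kernel} and Fubini's theorem, $\int\phi_v(x)\la\phi_v,\psi\ra_\rho\,d\mu(v)=(L_K\psi)(x)=\sigma\psi(x)$ for almost every $x$. Taking the inner product with $\psi$ gives $\int\la\phi_v,\psi\ra_\rho^2\,d\mu(v)=\sigma$. Since $v_t$, $(x_t,y_t)$ and the past are independent, and $\phi_{v_t}(x_t)^2\le\kappa^2$, it follows that
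\[
\mE_t[G_t]=\sigma\la f_t-f_\rho,\psi\ra_\rho=\sigma(\xi_t-a),\qquad\mE_t[G_t^2]\le\kappa^2\sigma\,\mcE(f_t).
\]
Thus $\mE_t[\xi_{t+1}]=q_t\xi_t+\eta_t\sigma a$ and $\Var_t(\xi_{t+1})\le\eta_t^2\kappa^2\sigma\,\mcE(f_t)$. Taking expectations gives the first recursion. The law of total variance, with $q_t^2\le q_t$, gives the second.
\end{proof}

\section{Estimating the Initial Error}\label{sec:initial}
The recursion for the mean can be solved exactly. We combine its solution with the elementary bound
\begin{equation}\label{exppoly}
u^be^{-su}\le\Big(\frac{b}{es}\Big)^b\qquad(u\ge0,\ b,s>0),
\end{equation}
whose left side is largest at $u=b/s$.

\begin{pro}\label{pro:initial}
For $t\in[T]$, we have $A_{t+1}\le\|f_\rho\|_\rho^2$. If $\lambda=0$ or $\zeta\le1$, then also
\begin{equation}\label{initial}
A_{t+1}\le R^2\Big(\lambda^\zeta+\Big(\frac{\zeta}{eS_t}\Big)^\zeta\Big)^2 .
\end{equation}
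\end{pro}
\begin{proof}
Fix $i$. By Assumption \ref{as:source}, $a=\sigma^\zeta\la g,\psi\ra_\rho$. If $\sigma=0$, then $a=m_{t+1}=0$. Otherwise, step $k$ of \eqref{rec} multiplies $m_k-\sigma a/(\lambda+\sigma)$ by $q_k$, so
\[
a-m_{t+1}=\beta a,\qquad\beta=\frac{\lambda+\sigma q_1\cdots q_t}{\lambda+\sigma}\in[0,1].
\]
This proves the first claim. Since $q_k\le e^{-\eta_k\sigma}$, we also have
\[
\beta\sigma^\zeta\le\frac{\lambda\sigma^\zeta}{\lambda+\sigma}+\sigma^\zeta e^{-\sigma S_t}\le\lambda^\zeta+\Big(\frac\zeta{eS_t}\Big)^\zeta,
\]
by \eqref{exppoly} and, when $\lambda>0$, by $\lambda^{1-\zeta}\sigma^\zeta\le\lambda+\sigma$. Multiply by $|\la g,\psi\ra_\rho|$, square, and sum over $i$.
\end{proof}

\section{Bounding the Sample Error}\label{sec:sample}
We turn to the recursion for the variance.

\begin{pro}\label{pro:sample}
Suppose that
\begin{equation}\label{small}
\kappa^2c_\gamma\,Q_tS_t^{\gamma-1}\le3/8\qquad\text{for all }t\in[T].
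\end{equation}
Then $M\le4\mcE(0)$, and for all $t\in[T]$,
\begin{equation}\label{sample}
W_{t+1}\le8\kappa^2c_\gamma\,\mcE(0)\,Q_tS_t^{\gamma-1}.
\end{equation}
\end{pro}
\begin{proof}
Put $B=\kappa^2M$ and $\bar\eta_t=Q_t/S_t$, with $\bar\eta_0=\eta_1$. Fix $i$. By \eqref{rec},
\[
w_{t+1}\le(1-\eta_t\sigma)\,w_t+\eta_t\sigma\cdot B\eta_t .
\]
We claim that
\begin{equation}\label{key}
w_{t+1}\le B\,\bar\eta_t\min(1,\sigma S_t),\qquad0\le t\le T .
\end{equation}
For a constant step-size $\eta$ this is immediate: $w_t$ starts at $0$, cannot pass $B\eta$, and grows by at most $B\eta^2\sigma$ per step. In general we use induction from $t=0$. If $\sigma S_t\le1$, then
\[
w_{t+1}\le B\sigma Q_{t-1}+B\sigma\eta_t^2=B\bar\eta_t\,\sigma S_t .
\]
If $\sigma S_t>1$, we use $w_t\le B\bar\eta_{t-1}$ and $\bar\eta_{t-1}\ge\eta_t$, the latter by \eqref{mono}, to get
\[
w_{t+1}\le B\big(\bar\eta_{t-1}-\eta_t\sigma(\bar\eta_{t-1}-\eta_t)\big)
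\le B\Big(\bar\eta_{t-1}-\frac{\eta_t}{S_t}(\bar\eta_{t-1}-\eta_t)\Big)
=B\,\frac{Q_{t-1}+\eta_t^2}{S_t}=B\bar\eta_t .
\]
This proves \eqref{key}.

Now sum over $i$. By $\min(1,u)\le2u/(1+u)$ and Assumption \ref{as:capacity} with $\tau=1/S_t$,
\begin{equation}\label{summed}
W_{t+1}\le2B\bar\eta_t\sum_i\frac{\sigma_i}{\sigma_i+1/S_t}\le2M\kappa^2c_\gamma\,Q_tS_t^{\gamma-1},\qquad t\in[T].
\end{equation}
By \eqref{small}, this is at most $3M/4$. Using \eqref{excess}, \eqref{decomp} and $A_{t+1}\le\|f_\rho\|_\rho^2$, we obtain
\[
\mE\,\mcE(f_{t+1})=\mcE(f_\rho)+A_{t+1}+W_{t+1}\le\mcE(0)+3M/4 .
\]
As $\mcE(f_1)=\mcE(0)$, it follows that $M\le\mcE(0)+3M/4$. Since $M$ is finite, $M\le4\mcE(0)$, and \eqref{summed} gives \eqref{sample}.
\end{proof}

\section{Deriving the Total Error}\label{sec:total}
By \eqref{decomp}, the total error is at most the sum of the bounds \eqref{initial} and \eqref{sample}. It remains to check \eqref{mono} and \eqref{small} for each choice of parameters and to substitute. The regularized case needs one further use of \eqref{rec}.

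\subsection{Case 1: $\lambda=0$, constant step-size}
\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By \eqref{etaT}, $\eta^{\gamma+1}\le\kappa^{-4}\le1$. Hence $\eta^2\le\eta^{\gamma+1}\le\kappa^{-4}$, which gives \eqref{mono}. We have $S_t=\eta t$ and $Q_tS_t^{\gamma-1}=\eta^{\gamma+1}t^\gamma$, so \eqref{etaT} also gives \eqref{small}. Adding \eqref{initial} and \eqref{sample} at $t=T$ yields \eqref{boundfixed}.
\end{proof}

\subsection{Case 2: $\lambda=0$, decaying step-size}
\begin{proof}[Proof of Theorem \ref{thm:decay}]
Since $c_{\theta,\gamma}\ge\ln2$, condition \eqref{eta1} gives $\eta_1\le1/(2\kappa^2)$. So \eqref{mono} holds, in fact for every $\lambda\in[0,1]$. From $S_t\ge\eta_1t^{1-\theta}$ and $\eta_1\le1$ we get
\begin{equation}\label{QS}
Q_tS_t^{\gamma-1}\le\eta_1t^{(1-\theta)(\gamma-1)}\sum_{k=1}^tk^{-2\theta}\le\eta_1t^{-\alpha}\,\frac{\ln(2t)}{\ln2}.
\end{equation}
The second step uses $k^{-2\theta}\le t^{(1-2\theta)_+}/k$, the bound $\sum_{k\le t}1/k\le1+\ln t\le\ln(2t)/\ln2$, and the identity $(1-\theta)(\gamma-1)+(1-2\theta)_+=-\alpha$. By \eqref{eta1} and \eqref{QS}, the left side of \eqref{small} is at most $1/(4\ln2)<3/8$.

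Now \eqref{initial} gives $A_{t+1}=O(t^{2\zeta(\theta-1)})$, and \eqref{sample} gives $W_{t+1}=O(t^{-\alpha}\ln(2t))$. If $\theta\ne1/2$, the sum in \eqref{QS} is $O(t^{(1-2\theta)_+})$, so the logarithm is not needed.
\end{proof}

\subsection{Case 3: $\lambda>0$, decaying step-size}
\begin{proof}[Proof of Theorem \ref{thm:reg}]
Here $\lambda\le1$, so \eqref{mono} and \eqref{small} hold as in Case 2, and $M\le4\mcE(0)$. Since $S_T\ge\eta_1T^{1-\theta}\ge\eta_1/\lambda$, \eqref{initial} gives $A_{T+1}=O(\lambda^{2\zeta})$. This is the first term of the bound.

For the sample error, we use that the penalty damps the first half of the run. Let $s=\lceil T/2\rceil$, fix $i$, and put $h=\kappa^2M\eta_s\,\sigma/(\sigma+\lambda)$. For $s\le t\le T$ we have $\eta_t\le\eta_s$, so \eqref{rec} gives $w_{t+1}-h\le q_t(w_t-h)$. Therefore $w_{T+1}\le h+q_s\cdots q_T\,w_s$, where
\[
q_s\cdots q_T\le e^{-\lambda\eta_TT/2}=e^{-\eta_1T^\epsilon/2}.
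\]
Sum over $i$, using Assumption \ref{as:capacity} with $\tau=\lambda$, together with $\eta_s\le2\eta_1T^{-\theta}$ and $W_s\le M$:
\[
W_{T+1}\le2\kappa^2c_\gamma M\eta_1\,T^{-\theta}\lambda^{-\gamma}+Me^{-\eta_1T^\epsilon/2}.
\]
By \eqref{exppoly} with $u=T^\epsilon$ and $b=1/\epsilon$, the exponential is $O(1/T)$. Since $1/T\le T^{-\theta}\lambda^{-\gamma}=T^{\gamma-\theta(\gamma+1)-\gamma\epsilon}$, we obtain the second term.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Note that $2\zeta(1-\theta_*)=\theta_*(\gamma+1)-\gamma=p$. In a), we have $\eta^{\gamma+1}T^\gamma=c^{\gamma+1}T^{-p}\le c$, so Theorem \ref{thm:fixed} applies and gives the claim.

In Cases 2 and 3, condition \eqref{eta1} served only to ensure $\eta_1\le1/(2\kappa^2)$ and \eqref{small}. Condition \eqref{eta1alt} ensures both as well. The first is clear. For the second, put $\delta=\theta(\gamma+1)-\gamma\in(0,1)$ and use $t^{(1-\theta)(\gamma-1)}\le k^{(1-\theta)(\gamma-1)}$ in the first inequality of \eqref{QS}:
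\[
\kappa^2c_\gamma\,Q_tS_t^{\gamma-1}\le\kappa^2c_\gamma\eta_1\sum_{k\ge1}k^{-1-\delta}\le\frac{2\kappa^2c_\gamma\eta_1}{\delta}\le\frac13 .
\]
So Theorems \ref{thm:decay} and \ref{thm:reg} also hold under \eqref{eta1alt}. Part b) follows from Theorem \ref{thm:decay}, because $\theta_*<1/2$ exactly when $2\zeta<1-\gamma$, and $T^{-\zeta}\le T^{(\gamma-1)/2}$ otherwise. Part c) follows from Theorem \ref{thm:reg} with $\epsilon/(2\zeta)$ in place of $\epsilon$.
\end{proof}

\end{document}
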